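# When Can Weight-Sharing Regularization Be Parallelized?

Claude

*Autonomous unpublished manuscript*

## Abstract

The proximal mapping of the weight-sharing penalty on $d$ scalars can be computed in polylogarithmic depth. Shakerinava et al. (2024) proved this and asked whether it extends to $\mathcal R_C(u)=\sum_{i<j}C_{ij}\|u_i-u_j\|_2$ with $u_i\in\mathbb R^k$. We show that it does not unless $\mathsf P=\mathsf{NC}$, and we locate the boundary for every minor-closed class of interaction graphs. For fixed $k\ge2$, inverse-polynomial accuracy is attainable in $\mathsf{NC}$ if the class omits a planar graph, and is $\mathsf P$-hard otherwise. For unrestricted $k$, it is attainable in $\mathsf{NC}$ if the class omits a path, and is $\mathsf P$-hard otherwise. The hard cases include two-channel denoising on a grid and the group fused lasso, both with unit weights. For classes without long paths, we give a high-accuracy algorithm with nearly linear work in every dimension. Finally, for uniform weights and a polyhedral norm, we show that the problem is $\mathsf P$-hard unless the norm is $\ell_1$ in some basis.

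## 1 INTRODUCTION

Shakerinava et al. (2024) train neural networks with a penalty on the differences between all pairs of scalar weights. Each training step evaluates a proximal mapping, so the method depends on a fast parallel algorithm for that mapping. They obtain depth $O(\log^3 d)$ by viewing the weights as sticky particles on a line.

They close by asking whether such algorithms exist for
$$\mathcal R_C(u)=\sum_{i<j}C_{ij}\|u_i-u_j\|,\qquad u\in\mathbb R^{d\times k}.$$
Here $C\ge0$ selects which pairs should be shared, and $k>1$ allows entire filters to be shared. We absorb their factor $1/(d-1)$ into $C$, and unmarked norms are Euclidean. The task is to compute
$$\operatorname{prox}_{\mathcal R_C}(x)=\operatorname*{argmin}_u\ \tfrac12\|u-x\|^2+\mathcal R_C(u).$$

The *graph of $C$* has an edge wherever $C_{ij}>0$. We write PROX for the problem of finding a point within distance $\varepsilon$ of $\operatorname{prox}_{\mathcal R_C}(x)$, where $C$, $x$ and $\varepsilon$ consist of fractions written in unary. Hardness under this convention cannot be blamed on huge weights or extreme precision.

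### 1.1 Contributions

Our main result answers the question for all minor-closed classes of graphs, such as forests, series-parallel graphs and planar graphs.

> **Theorem 1.1 (Classification by graph).** Let $\mathcal G$ be a minor-closed class, and restrict PROX to matrices $C$ whose graph lies in $\mathcal G$.
>
> 1. For each fixed $k\ge2$, PROX is in $\mathsf{NC}$ if $\mathcal G$ omits some planar graph. Otherwise it is $\mathsf P$-hard.
> 2. With $k$ part of the input, PROX is in $\mathsf{NC}$ if $\mathcal G$ omits some path. Otherwise it is $\mathsf P$-hard.
>
> Both hardness statements hold with $C_{ij}\in\{0,1\}$.

**Table 1:** Complexity of PROX. The first column follows from known results.

| Class $\mathcal G$ | $k=1$ | Fixed $k\ge2$ | Arbitrary $k$ |
|---|---|---|---|
| Omits a path | $\mathsf{NC}$ | $\mathsf{NC}$ | $\mathsf{NC}$, nearly linear work |
| Contains all paths, omits a planar graph | $\mathsf{NC}$ | $\mathsf{NC}$ | $\mathsf P$-hard |
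| Contains all planar graphs | $\mathsf{RNC}$ | $\mathsf P$-hard | $\mathsf P$-hard |

The proof has three new parts.

- We reduce a dense $m\times n$ linear feasibility problem to one proximal step on an $(m+3)\times(n+3)$ grid with $k=2$.
- We reduce the same problem to one proximal step on a path in high dimension.
- For graphs of bounded treedepth, we give a deterministic algorithm whose depth is polylogarithmic in $d$, $k$ and $1/\varepsilon$.

One could instead keep the uniform weights of the original penalty and change the norm. Among polyhedral norms, the scalar algorithm already covers every tractable case.

> **Theorem 1.2 (Classification by norm).** Fix a norm $N$ on $\mathbb R^k$ whose unit ball is a rational polytope, and use the penalty $\sum_{i<j}N(u_i-u_j)$. If $N(y)=\|Ty\|_1$ for an invertible $k\times k$ matrix $T$, then PROX is in $\mathsf{NC}$. Otherwise it is $\mathsf P$-hard. In particular, it is $\mathsf P$-hard for $\ell_\infty$ on $\mathbb R^3$.

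Neither theorem settles uniform weights combined with the Euclidean norm; see Section 5.

### 1.2 Related Works

**Convex clustering and fused lasso.** The proximal problem for $\mathcal R_C$ is also called convex clustering (Hocking et al., 2011). It is a case of the network lasso (Hallac et al., 2015), and on a path it is the group fused lasso (Bleakley and Vert, 2011). General solvers include splitting methods (Chi and Lange, 2015), reweighted least squares (Chin et al., 2013) and interior point methods (Xue and Ye, 1997). Their worst-case iteration bounds are polynomial in $1/\varepsilon$ or in the input size. Our results explain why a polylogarithmic bound should not be expected.

**Hardness.** For $k=1$ the problem reduces to minimum cuts (Hochbaum, 2001; Chambolle and Darbon, 2009). Maximum flow is $\mathsf P$-complete with binary capacities (Goldschlager et al., 1982), but is in $\mathsf{RNC}$ with unary ones (Karp et al., 1986).

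The closest lower bounds concern other problems. Kyng and Zhang (2017) prove hardness for linear systems that arise inside interior point methods for total variation. Ding et al. (2022) reduce linear programming to directed two-commodity flow, and Průša and Werner (2017) reduce it to the relaxed Potts model. Our bounds concern the strongly convex proximal problem itself, with unit weights.

Our gadgets use parallel redrawings, a classical notion in rigidity theory (Whiteley, 1996). Hardness at low precision relies on the interactive proofs of Goldwasser et al. (2015). For the link between public-coin verifiers and linear programs, see Condon (1993). Kalai et al. (2016) also derive hardness of approximate linear programming from proof systems.

**Geometric median.** Cohen et al. (2016) compute the geometric median in nearly linear time. They follow a central path and exploit a Hessian that is nearly isotropic outside one direction. Our algorithm builds on both ideas and on the quadratic upper bound of Weiszfeld (1937). The median has one free point, while our problem has $d$ interacting ones. We show that near-isotropy survives the elimination of other points, and we find the exceptional directions using only gradients.

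### 1.3 Outline

Section 2 describes the proximal mapping in terms of taut strings. Section 3 uses this description to prove hardness, and Section 4 gives the algorithms. Sections 5 and 6 discuss open problems and conclude. Appendix A states the results we use, and Appendix B contains the proofs.

## 2 PROXIMAL MAPPING OF $\mathcal R_C$

Take unit weights on a graph, orient its edges, and let $u_e=u_j-u_i$ for an edge $e$ from $i$ to $j$. For a norm $N$, write $\mathcal R(u)=\sum_eN(u_e)$.

Think of each edge as a string that can carry a force of at most one. Assign it a *tension* $z_e$ in the unit ball of the dual norm. Define the net force $y$ by $\langle y,u\rangle=\sum_e\langle z_e,u_e\rangle$, and the *slack* by
$$\mathcal S(u)=\mathcal R(u)-\langle y,u\rangle=\sum_e\big(N(u_e)-\langle z_e,u_e\rangle\big).$$
Every summand is nonnegative.

> **Lemma 2.1 (Taut strings).** For all $\Lambda>0$ and $\xi$,
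> $$\Lambda\operatorname{prox}_{\mathcal R}(y+\xi/\Lambda)=\operatorname*{argmin}_u\ \tfrac12\|u-\xi\|^2+\Lambda\mathcal S(u).$$
> If $N$ is Euclidean, then $z_e=0$ implies $\|u_e\|\le\mathcal S(u)$, and $\|z_e\|=1$ implies
> $$\big\|u_e-\|u_e\|z_e\big\|^2\le2\|u_e\|\,\mathcal S(u).$$

A fully loaded string can therefore lengthen for free, but only in the direction of its tension. An unloaded string keeps its endpoints together. The input to the proximal mapping lets us choose the tension of every string separately.

> **Example 2.2.** Consider a quadrilateral in the plane. Its two sides are forced to point along $(0,1)$, its bottom along $(1,\sigma)$, and its top along $(1,\sigma+a)$. If its width is $\gamma\ge0$, then the length of its right side is that of its left side plus $a\gamma$. A row of such cells computes an inner product, and a stack of rows computes a matrix-vector product.

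We will encode the following problem. For $A\in[-1,1]^{m\times n}$, let
$$\nu(A)=\min\Big\{\|A\gamma\|_\infty:\ \gamma\ge0,\ \textstyle\sum_j\gamma_j=1\Big\}.$$
Testing $\nu(A)=0$ captures linear feasibility. Indeed, $Bx=b$ has a solution $x\ge0$ with $\|x\|_1\le U$ exactly when $Bx=tb$ and $\mathbf 1^\top x+s=Ut$ have a nonzero nonnegative solution.

The usual encoding of a circuit by linear constraints can amplify errors exponentially. We need a robust replacement.

> **Lemma 2.3 (Robust feasibility).** Distinguishing $\nu(A)=0$ from $\nu(A)>1/(12n^2)$ is $\mathsf P$-hard. This holds even when $A$ has no zero column and every row expresses an equation $\gamma_{j_0}=\gamma_{j_1}+\dots+\gamma_{j_t}$, with distinct indices and $t\ge0$.

## 3 HARDNESS OF $\operatorname{prox}_{\mathcal R_C}$

### 3.1 Grids

We stack one strip of cells from Example 2.2 for each equation. Unloaded strings pinch the left and right boundaries, which forces every inner product to vanish. Up to small errors, the grid can then open only if the equations have a nonnegative solution.

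> **Theorem 3.1 (Grids).** Let $A\in[-1,1]^{m\times n}$ and $0<\delta<1$. Let $\mathcal R$ have unit weights on the $(m+3)\times(n+3)$ grid, with $k=2$. There are an explicit input $x$ and an accuracy $\varepsilon=(\delta/2mn)^{O(1)}$ such that $u=\operatorname{prox}_{\mathcal R}(x)$ satisfies the following.
>
> 1. If $\nu(A)>\delta$, then $u=0$.
> 2. If $\nu(A)=0$, then $u$ is nonconstant and $\|u\|\ge4\varepsilon$. Any $\varepsilon$-approximation of $u$ yields a probability vector $\gamma$ with $\|A\gamma\|_\infty\le\delta$.
>
> The construction and the recovery take $O(mn)$ arithmetic operations and square roots. PROX on unit-weight grids with $k=2$ is $\mathsf P$-hard.

Thus it is already $\mathsf P$-hard to decide whether a proximal step ties all the weights together. Moreover, a nearly linear time, high-accuracy algorithm for these grids would solve dense linear feasibility to high accuracy in time $\tilde O(mn)$.

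### 3.2 Paths

A path has no cycles with which to enforce equations. In high dimension, however, one string can carry an entire column of $A$. Long blocks of unloaded strings then act as heavy anchors at the two ends.

> **Theorem 3.2 (Paths).** PROX on unit-weight paths is $\mathsf P$-hard when $k$ is part of the input.

### 3.3 Uniform Weights

With uniform weights, all pairs interact. For a polyhedral norm, a pair in general position exerts a locally constant force, which the input can cancel. Only specially aligned pairs impose constraints, so a sparse network can be hidden inside the complete graph.

> **Theorem 3.3 (Polyhedral norms).** In the setting of Theorem 1.2, suppose that the dual unit ball is not a parallelotope. Then PROX is $\mathsf P$-hard.

## 4 ALGORITHMS FOR $\operatorname{prox}_{\mathcal R_C}$

### 4.1 Fixed Dimension

The tractable cases in fixed dimension follow from standard techniques.

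> **Proposition 4.1.** PROX is in $\mathsf{NC}$ for fixed $k$ and bounded treewidth. It is in $\mathsf{RNC}$ for $k=1$ and arbitrary graphs.

The first algorithm enumerates a grid in $\mathbb R^k$, so its work is exponential in $k$. The rest of this section proves a bound that is linear in $k$.

An *elimination forest* is a rooted forest on the vertices such that every edge of the graph joins a vertex to one of its ancestors. The least possible number of levels is the *treedepth*.

> **Theorem 4.2 (Bounded treedepth).** Fix $h$. Suppose that an elimination forest with $h$ levels is given, and that $\ell\ge\log_2(2dk/\varepsilon)$ bounds the bit length of each input number. A deterministic algorithm computes $\operatorname{prox}_{\mathcal R_C}(x)$ to distance $\varepsilon$ with depth $\operatorname{poly}(\ell)$ and work $dk\operatorname{poly}(\ell)$. The polynomials depend only on $h$.

### 4.2 The Root Function

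Replace each norm in the penalty by $\phi(y)=\sqrt{\|y\|^2+\mu^2}$. The objective changes by at most $\mu\sum C_{ij}$. By strong convexity, some $\mu=2^{-O(\ell)}$ moves the minimizer by at most $\varepsilon/2$. The new Hessian lies between $I$ and $\kappa I$, where
$$\kappa=4+2d\max_{ij}C_{ij}/\mu.$$

The *subproblem at a vertex $r$* fixes the positions of the proper ancestors of $r$. It minimizes, over the subtree of $r$, all terms that involve that subtree. Once $r$ is fixed too, the subproblems at its children are independent.

Add one coordinate to the space, in which all data and all fixed positions are zero. Place $r$ at $p=(w,s)$, where the *height* $s$ is the new coordinate. Let $f(p)$ be the minimum of the subproblem over the proper descendants of $r$. This function is smooth, even in $s$, and $1$-strongly convex. One parallel batch of recursive calls evaluates $f$ and $\nabla f$.

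Put $D=h!$.

> **Lemma 4.3 (Few soft directions).** For each $p=(w,s)$ there is $a(p)\in[1,\kappa]$ such that:
>
> 1. $f(q)\le f(p)+\langle\nabla f(p),q-p\rangle+\tfrac12a(p)\|q-p\|^2$ for all $q$.
> 2. $\partial_sf(p)=a(p)s$.
> 3. $a(p)I-\nabla^2f(p)$ is positive semidefinite and has trace at most $D\,a(p)$.

The curvature is therefore comparable to $a(p)$ in all but a bounded number of directions. Both $a(p)$ and these directions can change rapidly with $p$. We stabilize $a(p)$ with a single barrier on the height:
$$\Phi_\tau(w,s)=f(w,s)-\tau\ln s,\qquad s>0.$$
Let $p^*=(w^*,s^*)$ be the minimizer of $\Phi_\tau$, let $\Phi^*$ be its value, and let $K=\{\Phi_\tau\le\Phi^*+\tau\}$.

> **Lemma 4.4 (Thin sublevel sets).** Let $(w_0,s_0)\in K$.
>
> 1. Every height in $K$ lies in $[s_0/25,\,25s_0]$, and $\operatorname{diam}K\le20\sqrt\kappa\,s_0$.
> 2. $K$ contains no $2D$-dimensional ball of radius $250s_0$.

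### 4.3 Escape Algorithm

We halve $\tau$ in stages. A stage starts from $p_0=(w_0,s_0)$ with $\Phi_\tau(p_0)\le\Phi^*+\tau/2$. It maintains a small subspace $V$ of long directions of $K$. For $y\perp V$, define
$$\psi(y)=\min\{\Phi_\tau(w_0+y+v,s):v\in V,\ s>0\},$$
and let $p(y)$ attain the minimum. The function $\psi$ is convex, and $\nabla\psi(y)=\nabla_wf(p(y))\perp V$. Finding $p(y)$ is a problem in only $\dim V+1$ variables.

To discover long directions, we run gradient descent on $\psi$ with *negative* weight decay. If the iterates stay near the origin, one of them is nearly optimal. If they escape, they reveal a new direction. The parameters are
$$M=\lfloor D\log_2\kappa\rfloor+1,\qquad \rho=1000Ms_0,\qquad \bar a=\frac{625\tau}{s_0^2},\qquad \alpha=\frac{\tau}{1000},$$
$$\beta=\frac{\alpha}{\bar a\rho^2},\qquad T=\Big\lceil\frac{2\ln(\kappa+1)}{\beta}\Big\rceil,\qquad \eta=\frac{\alpha}{4T\sqrt\kappa\,\rho}.$$
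Note that $T=O(M^2\log\kappa)$.

> **Algorithm 1: One stage of the escape algorithm**
>
> 1. Set $V\gets\{0\}$.
> 2. Start a run with $y_0\gets0$.
> 3. For $t=0,\dots,T-1$:
>    - Compute $\tilde g_t\perp V$ with $\|\tilde g_t-\nabla\psi(y_t)\|\le\eta$.
>    - Set $y_{t+1}\gets(1+\beta)y_t-\tilde g_t/\bar a$.
>    - If $\|y_{t+1}\|>\rho$, the run *escapes*: set $V\gets V+\operatorname{span}(y_{t+1})$ and go to step 2.
> 4. Return a point whose $\Phi_\tau$ value is at most $\min_t\psi(y_t)+\alpha$.

> **Lemma 4.5 (Converge or escape).** Every iterate, including an escaping one, satisfies $p(y_t)\in K$. If a run does not escape, then $\min_t\psi(y_t)\le\Phi^*+2\alpha$.

> **Lemma 4.6 (Few escapes).** Fewer than $M$ runs escape in a stage.

A stage therefore uses $O(D^3\log^4\kappa)$ gradient steps, regardless of $k$. Appendix B.11 assembles the stages into a proof of Theorem 4.2.

## 5 FUTURE WORK

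The main remaining case is the Euclidean norm with $C=\mathbf 1$ and $k\ge2$. Theorem 1.1 allows arbitrary weights on the graphs of a class, so it does not isolate this matrix. The proof of Theorem 1.2 needs a norm with corners. We have neither a hardness proof nor a polylogarithmic-depth algorithm for this case.

Theorem 4.2 has large constants, and we have not implemented the algorithm. It would be useful to make the exponent of its polylogarithmic factor independent of $h$.

## 6 CONCLUSION

Fast parallel algorithms for scalar weight-sharing do not extend to general $\mathcal R_C$ unless $\mathsf P=\mathsf{NC}$. Within minor-closed classes there are exactly two obstructions: grids as soon as $k\ge2$, and paths when $k$ is unrestricted. When the relevant obstruction is excluded, polylogarithmic depth is attainable.

## References

- K. Bleakley and J.-P. Vert (2011). The group fused lasso for multiple change-point detection. arXiv:1106.4199.
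- H. Bodlaender and T. Hagerup (1998). Parallel algorithms with optimal speedup for bounded treewidth. *SIAM J. Comput.*
- A. Chambolle and J. Darbon (2009). On total variation minimization and surface evolution using parametric maximum flows. *Int. J. Comput. Vis.*
- E. Chi and K. Lange (2015). Splitting methods for convex clustering. *J. Comput. Graph. Stat.*
- H. Chin, A. Mądry, G. Miller and R. Peng (2013). Runtime guarantees for regression problems. *ITCS.*
- M. Cohen, Y. T. Lee, G. Miller, J. Pachocki and A. Sidford (2016). Geometric median in nearly linear time. *STOC.*
- A. Condon (1993). The complexity of space bounded interactive proof systems. In *Complexity Theory: Current Research.*
- M. Ding, R. Kyng and P. Zhang (2022). Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. *ICALP.*
- L. Goldschlager, R. Shaw and J. Staples (1982). The maximum flow problem is log space complete for P. *Theoret. Comput. Sci.*
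- S. Goldwasser, Y. Kalai and G. Rothblum (2015). Delegating computation: interactive proofs for muggles. *J. ACM.*
- M. Grötschel, L. Lovász and A. Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization.* Springer.
- D. Hallac, J. Leskovec and S. Boyd (2015). Network lasso: clustering and optimization in large graphs. *KDD.*
- D. Hochbaum (2001). An efficient algorithm for image segmentation, Markov random fields and related problems. *J. ACM.*
- T. Hocking, A. Joulin, F. Bach and J.-P. Vert (2011). Clusterpath: an algorithm for clustering using convex fusion penalties. *ICML.*
- Y. Kalai, R. Raz and O. Regev (2016). On the space complexity of linear programming with preprocessing. *ITCS.*
- R. Karp, E. Upfal and A. Wigderson (1986). Constructing a perfect matching is in random NC. *Combinatorica.*
- R. Kyng and P. Zhang (2017). Hardness results for structured linear systems. *FOCS.*
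- D. Průša and T. Werner (2017). LP relaxation of the Potts labeling problem is as hard as any linear program. *IEEE TPAMI.*
- N. Robertson and P. Seymour (1986). Graph minors. V. Excluding a planar graph. *J. Combin. Theory Ser. B.*
- M. Shakerinava, M. Sohrabi, S. Ravanbakhsh and S. Lacoste-Julien (2024). Weight-sharing regularization. *AISTATS.* arXiv:2311.03096.
- E. Weiszfeld (1937). Sur le point pour lequel la somme des distances de n points donnés est minimum. *Tôhoku Math. J.*
- W. Whiteley (1996). Some matroids from discrete applied geometry. *Contemp. Math.* 197.
- G. Xue and Y. Ye (1997). An efficient algorithm for minimizing a sum of Euclidean norms with applications. *SIAM J. Optim.*

## A BACKGROUND

### A.1 Optimization

Proximal mappings are $1$-Lipschitz. We may therefore round the real inputs constructed below to inverse-polynomial precision.

If $\mathcal R$ is a seminorm and $u=\operatorname{prox}_{\mathcal R}(x)$, then $x-u\in\partial\mathcal R(u)$. Equivalently,
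$$\langle x-u,u\rangle=\mathcal R(u),\qquad \langle x-u,v\rangle\le\mathcal R(v)\quad\text{for all }v.\tag{1}$$

We use the ellipsoid method in the following form (Grötschel et al., 1988, Chapter 4). Suppose that a convex function can be evaluated to any requested precision. Then it can be minimized over a rational box to additive error $\zeta$ in oracle time polynomial in the dimension, the bit length of the box, and $\log(1/\zeta)$.

### A.2 Parallel Computation

$\mathsf{NC}$ means polynomial work and polylogarithmic depth, and $\mathsf{RNC}$ also allows randomness. We call a problem $\mathsf P$-hard if every language in $\mathsf P$ can be decided in logarithmic space with one call to it. An $\mathsf{NC}$ algorithm for such a problem would imply $\mathsf P=\mathsf{NC}$.

We use the following published results.

- **Interactive proofs** (Goldwasser et al., 2015). Every language in $\mathsf P$ has a public-coin interactive proof with perfect completeness and soundness error $1/2$, whose verifier uses logarithmic space and polynomial time. The verifier has one-way access to its coins and to the prover's messages.
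- **Excluded planar graphs** (Robertson and Seymour, 1986). A minor-closed class that omits a planar graph has bounded treewidth.
- **Tree decompositions** (Bodlaender and Hagerup, 1998). For graphs of bounded treewidth, a binary tree decomposition of bounded width and logarithmic depth can be computed in $\mathsf{NC}$.
- **Minimum cuts** (Karp et al., 1986). Maximum flows, and hence minimum cuts, with unary capacities can be computed in $\mathsf{RNC}$.

## B PROOFS

### B.1 Proof of Lemma 2.1

By homogeneity, $\Lambda\operatorname{prox}_{\mathcal R}(y+\xi/\Lambda)$ minimizes $\frac12\|u-\Lambda y-\xi\|^2+\Lambda\mathcal R(u)$. Expanding the square gives the stated objective plus a constant.

In the Euclidean case, an edge with $z_e=0$ contributes $\|u_e\|$ to $\mathcal S(u)$. For a unit vector $z_e$,
$$\big\|u_e-\|u_e\|z_e\big\|^2=2\|u_e\|\big(\|u_e\|-\langle z_e,u_e\rangle\big).\qquad\square$$

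### B.2 Proof of Lemma 2.3

Fix a language in $\mathsf P$ and an input string. Form the configuration graph of the verifier from Appendix A.2, including a clock in each configuration. The graph has polynomially many configurations, say $W$, and is constructible in logarithmic space. Every transition advances the clock by one.

At a nonhalting configuration, either the prover chooses among at most two transitions, or a fair coin chooses between two. The initial configuration $q_0$ is nonhalting and has no incoming transition.

Introduce a variable $\gamma_q$ for each configuration and a variable $\gamma_e$ for each transition. Impose the following equations:

- $\gamma_q=\sum_{e\text{ into }q}\gamma_e$ for $q\ne q_0$;
- $\gamma_q=\sum_{e\text{ out of }q}\gamma_e$ for nonhalting $q$;
- $\gamma_e=\gamma_{e'}$ for the two outcomes of each coin toss;
- $\gamma_q=0$ for rejecting $q$.

They have the required form. If the string is in the language, the visiting probabilities under the honest prover solve them. Normalizing gives $\nu(A)=0$.

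Suppose the string is not in the language, and let a probability vector $\gamma$ satisfy $\|A\gamma\|_\infty=r$. For any function $\chi$ from configurations to $[0,1]$, the first two families of equations give
$$\Big|\sum_{e:\,q\to q'}\gamma_e\big(\chi(q')-\chi(q)\big)-\sum_{q\text{ halting}}\chi(q)\gamma_q+\chi(q_0)\gamma_{q_0}\Big|\le2Wr.\tag{2}$$

First let $\chi(q)$ be the least rejection probability that the prover can achieve from $q$. The coins are public, so the prover knows the configuration, and soundness gives $\chi(q_0)\ge1/2$. Each prover transition contributes a nonnegative amount to the first sum in (2). The two transitions of a coin toss together contribute at least $-r$. The second sum is at most $Wr$, since $\chi$ vanishes at accepting configurations. Hence $\gamma_{q_0}\le8Wr$.

Next let $\chi$ indicate that the clock is at most $t$. By (2), the transitions from time $t$ to time $t+1$ have total value at most $\gamma_{q_0}+2Wr\le10Wr$. Every variable is therefore at most $11Wr$. Since $W\le n$, we obtain $1\le11n^2r$. $\square$

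### B.3 Proof of Theorem 3.1

**Construction.** Define
$$\bar A=\begin{pmatrix}\mathbf 1&A&-\mathbf 1\\ 1&\mathbf 0^\top&-1\\ 1&-\mathbf 1^\top&0\end{pmatrix},$$
with rows $1,\dots,m+2$ and columns $0,\dots,n+1$. Put $\sigma_{ij}=\sum_{l=1}^i\bar A_{lj}$, so that $\sigma_{0j}=0$ and $|\sigma_{ij}|\le m+2$.

The grid vertices are $(i,j)$ with $0\le i\le m+2$ and $0\le j\le n+2$. Assign tensions as follows.

- The horizontal edge from $(i,j)$ to $(i,j+1)$ gets the unit vector along $(1,\sigma_{ij})$.
- The vertical edge from $(i-1,j)$ to $(i,j)$ gets $(0,1)$ if $0<j<n+2$, and $0$ otherwise.

For a sufficiently small absolute constant $c>0$, set
$$\zeta=\frac{c\delta}{m^4n^2},\qquad \lambda=\frac{\zeta^2}{4},\qquad x=(1+\lambda)y,\qquad \varepsilon=\frac{c\lambda^2}{d^2}.$$

**Small slack gives a solution.** Suppose $\mathcal R(v)>0$ and $\mathcal S(v)\le2\lambda\mathcal R(v)$. Rescale so that $\mathcal R(v)=1$. By Lemma 2.1, each $v_e$ is within $\zeta$ of a nonnegative multiple of $z_e$.

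Let $\bar\gamma_j$ be the positive part of the first coordinate of the $j$th horizontal edge in row $0$. Vertical edges have first coordinate at most $\zeta$ in absolute value. Thus the $j$th horizontal edge in row $i$ has first coordinate $\bar\gamma_j+O(m\zeta)$, and so it equals
$$\bar\gamma_j(1,\sigma_{ij})+O(m^2\zeta).$$
Sum the second coordinates around the strip between rows $i-1$ and $i$. Its two end edges have length at most $\zeta$, so $\|\bar A\bar\gamma\|_\infty=O(m^2n\zeta)$.

Write $\gamma=(\bar\gamma_1,\dots,\bar\gamma_n)$ and $\Gamma=\sum_j\gamma_j$. The form of $\bar A$ gives
$$\|A\gamma\|_\infty=O(m^2n\zeta),\qquad \bar\gamma_0,\ \bar\gamma_{n+1}=\Gamma+O(m^2n\zeta).$$
Each row of the grid now has total length $O(m\Gamma+m^3n\zeta)$, and column $0$ has length $O(m\zeta)$. This bounds the diameter of $v$. Summing over the $O(mn)$ edges,
$$1=\mathcal R(v)=O(m^2n\Gamma+m^4n^2\zeta).$$
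For small $c$ it follows that $\Gamma=\Omega(1/(m^2n))$, and then $\|A\gamma\|_\infty/\Gamma=O(m^4n^2\zeta)\le\delta$.

**Part 1.** By (1), $(1+\lambda)\langle y,u\rangle\ge\mathcal R(u)$. Hence
$$\mathcal S(u)\le\lambda\mathcal R(u).\tag{3}$$
If $\nu(A)>\delta$, the preceding argument forces $\mathcal R(u)=0$, so $u$ is constant. The proximal mapping preserves the mean, and $x$ has mean zero. Thus $u=0$.

**Part 2.** Let $A\gamma=0$ for a probability vector $\gamma$. Put $\bar\gamma=(1,\gamma,1)$ and
$$v_{(i,j)}=\sum_{l<j}\bar\gamma_l(1,\sigma_{il}).$$
Horizontal edges of $v$ point along their tensions. Vertical edges equal $(0,\sum_{l<j}\bar A_{il}\bar\gamma_l)$. These partial sums are nonnegative, and they vanish for $j=0$ and $j=n+2$. Thus $\langle y,v\rangle=\mathcal R(v)>0$.

Equation (1) now gives $\langle u,v\rangle\ge\lambda\mathcal R(v)$. Since $v_{(0,0)}=0$, we have $\|v\|\le\sqrt d\,\mathcal R(v)$, and so $\|u\|\ge\lambda/\sqrt d\ge4\varepsilon$. Since $u$ has mean zero, $\mathcal R(u)\ge\|u\|/\sqrt d\ge\lambda/d$.

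Moving $u$ by $\varepsilon$ changes $\mathcal R$ and $\mathcal S$ by $O(d\varepsilon)$. By (3), every $\varepsilon$-approximation $\tilde u$ therefore satisfies $\mathcal R(\tilde u)>0$ and $\mathcal S(\tilde u)\le2\lambda\mathcal R(\tilde u)$. The recovery above applies to it.

For the instances of Lemma 2.3, take $\delta=1/(12n^2)$. The entries of $x$ are needed only to $O(\log d)$ bits and can be computed in logarithmic space. The norm of the output decides the instance. $\square$

### B.4 Proof of Theorem 3.2

Take $A$ from Lemma 2.3 and $\delta=1/(12n^2)$. Let $k=m+1$, $a_j=(1,A_{1j},\dots,A_{mj})$ and $b=(1,0,\dots,0)$.

The path consists of a left block of $B$ vertices, then $n$ middle edges, then a right block of $B$ vertices. Edges inside the blocks have tension $0$. The $j$th middle edge $e_j$ has tension $a_j/\|a_j\|$. Let $\xi=b$ on the right block and $\xi=0$ elsewhere. Let $u$ be the minimizer in Lemma 2.1, and put $\gamma_j=\|u_{e_j}\|/\|a_j\|$.

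Suppose $\nu(A)=0$, so that $b=\sum_j\gamma_j^\circ a_j$ for a probability vector $\gamma^\circ$. Place the blocks at $0$ and $b$, and place the intermediate vertices at the partial sums. This configuration has zero slack and objective at most $W/2$, where $W=nk$. Hence
$$\|u-\xi\|^2\le W,\qquad \mathcal S(u)\le W/(2\Lambda).$$

Each block has total length at most $\mathcal S(u)$ and contains a vertex within $\sqrt{W/B}$ of its target. Each middle edge has length at most $3\sqrt W$. Summing the middle edges and applying Lemma 2.1 gives
$$\Big\|\sum_j\gamma_ja_j-b\Big\|\le2\sqrt{W/B}+W/\Lambda+n\sqrt{3W^{3/2}/\Lambda}.$$
Polynomially large $B$ and $\Lambda$ make this residual at most $\delta/4$. It remains at most $\delta/2$ when $\gamma$ is computed from a suitable inverse-polynomial approximation of $u$.

Conversely, any $\gamma\ge0$ with residual at most $\delta/2$ has $\sum_j\gamma_j\ge1/2$ and $\|A\gamma\|_\infty\le\delta/2$. It therefore certifies $\nu(A)\le\delta$. Testing the residual decides the instance. $\square$

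### B.5 Proof of Theorem 3.3

All constants in this proof may depend on $N$. Let $P=-P$ be the dual unit ball, and let $P(y)$ be its face that maximizes $\langle\cdot,y\rangle$.

To *assign a face $F$* to a pair of points means to use the average of the vertices of $F$ as its tension. The slack of the pair is then the average of $N(u_e)-\langle z,u_e\rangle$ over those vertices $z$. It vanishes exactly when $F\subseteq P(u_e)$. If it is at most $r$, then
$$\langle z-z',u_e\rangle=O(r)\qquad\text{for all }z,z'\in F.\tag{4}$$

**Choice of directions.** Choose $k$ linearly independent edge vectors of $P$. If every facet normal were orthogonal to all but one of them, $P$ would be a box in that basis. So there are a facet $F_0$ with outer normal $p$ and nonparallel edge directions $\theta_1,\theta_2$ that are not orthogonal to $p$. Scale them so that
$$\langle\theta_1,p\rangle=\langle\theta_2,p\rangle=1.$$

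Choose a rational $b$ such that $P(b)$ is an edge parallel to $\theta_1$ and $b$ is orthogonal to no other edge direction. This is possible because the normal cone of that edge has full dimension in $\theta_1^\perp$. Choose $a$ in the same way for $\theta_2$.

**Points.** Take $A$ from Lemma 2.3. For each nonzero entry $(i,j)$, called a *site*, create two points $L_{ij}$ and $R_{ij}$. Both have base position
$$X_{ij}=c_1(j\,a+c_0n\,i\,b).$$
Take $c_0$ and then $c_1$ to be large constants. For two distinct sites, the inner product of their base difference with any edge direction has magnitude $\Omega(c_1)$, with two exceptions. It is zero for $\theta_1$ within a column, and for $\theta_2$ within a row.

Give $L_{ij}$ column label $0$ and $R_{ij}$ column label $1$. If row $i$ expresses $\gamma_{j_0}=\gamma_{j_1}+\dots+\gamma_{j_t}$, give $L_{ij_l}$ and $R_{ij_l}$ row labels $l-1$ and $l$, for $1\le l\le t$. Give $L_{ij_0}$ and $R_{ij_0}$ row labels $0$ and $t$.

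**Tensions.** Assign a face to every pair as follows.

- If the points differ in both row and column, use the vertex of $P$ exposed by their base difference.
- If they are at distinct sites of one column, their base difference exposes an edge parallel to $\theta_1$. Use this edge when their column labels agree. Otherwise orient the pair toward the larger label, and use the endpoint that is further along $\theta_1$.
- If they are at distinct sites of one row, do the same with $\theta_2$ and the row labels.
- For the pair from $L_{ij}$ to $R_{ij}$, use $F_0$. If row $i$ has $t=0$, use all of $P$ instead.

**Solutions give zero slack.** Let $\gamma\ge0$ satisfy $A\gamma=0$ and $\|\gamma\|_1\le1$. Displace each $L_{ij}$ with row label $l$ by
$$(\gamma_{j_1}+\dots+\gamma_{j_l})\,b/\langle\theta_2,b\rangle.$$
Displace $R_{ij}$ by the same vector plus $\gamma_jp$. Call the resulting displacement $v(\gamma)$. Every point moves by $O(1)$.

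Within a column, the inner product of the displacement with $\theta_1$ is a nondecreasing function of the column label. Within a row, the same holds for $\theta_2$ and the row label. All other inner products between edge directions and differences of distinct sites keep their signs, because $c_1$ is large.

A vertex of a polytope maximizes a linear function exactly when no incident edge improves it. Hence every assigned face lies in the maximizing face of its pair, and $\mathcal S(X+v(\gamma))=0$.

**Small slack gives a solution.** Suppose $\mathcal S(X+v)=r$. By (4), the difference $v_{R_{ij}}-v_{L_{ij}}$ is within $O(r)$ of the line through $p$. A negative multiple of $p$ has slack proportional to its length. Hence the difference equals $\gamma_{ij}p+O(r)$ for some $\gamma_{ij}\ge0$.

Apply (4) to pairs with equal column labels. This gives numbers $\gamma_j\ge0$ with $\gamma_{ij}=\gamma_j+O(r)$. Next apply (4) to pairs with equal row labels, and telescope along each row. This gives $\|A\gamma\|_\infty=O(nr)$.

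**The reduction.** Let $g$ equal $\theta_1$ at every $R_{ij}$ and $-\theta_1$ at every $L_{ij}$. By Lemma 2.1 with $\xi=X+g$, one proximal step gives the minimizer $v$ of
$$J(v)=\tfrac12\|v\|^2-\langle g,v\rangle+\Lambda\mathcal S(X+v).$$
Note that $J(0)=0$, $\|g\|^2=O(d)$ and $n\le d$.

If $\nu(A)=0$, take a solution $\gamma$ with $\|\gamma\|_1=c/d$ for a small constant $c$. Then $\langle g,v(\gamma)\rangle\ge c/d$ and $\|v(\gamma)\|^2=O(c^2/d)$. So $\min J=-\Omega(1/d)$, which forces $\|v\|^2=\Omega(d^{-3})$.

If $\nu(A)>1/(12n^2)$, then $J(v)\le0$ gives $r=O(d/\Lambda)$. The recovered vector satisfies $\|\gamma\|_1=O(n^3r)$, and so
$$\|v\|^2\le2\langle g,v\rangle=O(d^4r)=O(d^5/\Lambda).$$
Taking $\Lambda$ to be a large constant times $d^8$ separates the two cases. The construction uses logarithmic space. $\square$

### B.6 Proof of Proposition 4.1

The minimizer has norm at most $\|x\|$. On a box containing that ball, the objective has a polynomially bounded Lipschitz constant. Restricting each $u_i$ to a grid of inverse-polynomial spacing therefore raises the minimum by at most $\varepsilon^2/2$. By strong convexity, the best grid point is an $\varepsilon$-approximation.

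For fixed $k$, each $u_i$ has polynomially many possible values. Dynamic programming on the tree decomposition from Appendix A.2 then has polynomial-size tables and $O(\log d)$ levels. Each level is computed in parallel.

For $k=1$, let $u$ be the proximal point. Every set $Y$ that minimizes
$$\sum_{i\in Y,\,j\notin Y}C_{ij}+\sum_{i\in Y}(t-x_i)$$
satisfies $\{i:u_i>t\}\subseteq Y\subseteq\{i:u_i\ge t\}$ (Chambolle and Darbon, 2009). Solve these minimum cut problems in parallel for polynomially many equally spaced thresholds $t$. $\square$

### B.7 Proof of Lemma 4.3

**Parts 1 and 2.** Let $u$ be the optimal configuration with the root at $p$. Concavity of the square root gives
$$\phi(y)\le\phi(u_e)+\frac{\|y\|^2-\|u_e\|^2}{2\phi(u_e)}.$$
Apply this to every edge. We obtain a quadratic upper bound on the objective with the same value and gradient at $u$. Its Hessian has the form $L\otimes I$, with $I\preceq L\preceq\kappa I$.

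Minimize this quadratic over the proper descendants. The result is an upper bound on $f$ that touches it at $p$. Its Hessian is $a(p)I$, where $a(p)\in[1,\kappa]$ is the Schur complement of $L$ onto the root. This proves part 1.

The data and the fixed positions vanish in the last coordinate. The upper bound therefore depends on $s$ only through the term $a(p)s^2/2$, which proves part 2.

**Part 3.** A *pair* on a vertex set $U$ consists of a positive semidefinite $|U|\times|U|$ matrix $L$ and a quadratic form $H$ with $0\preceq H\preceq L\otimes I$. Define its *defect* as
$$\operatorname{tr}\big[(L^+\otimes I)(L\otimes I-H)\big]=\sum_j(1-\lambda_j).$$
Here $\lambda_1\le\lambda_2\le\dots$ are the eigenvalues of $H$ relative to $L\otimes I$, modulo the kernel of the latter. They lie in $[0,1]$. We need two rules.

*A sum of pairs on $U$, each of defect at most $\Delta$, has defect at most $|U|\Delta$.* For the $j$th pair, write
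$$L_j\otimes I-H_j=(L_j^{1/2}\otimes I)\,E_j\,(L_j^{1/2}\otimes I),$$
with $E_j\succeq0$ and $\operatorname{tr}E_j\le\Delta$. Put $L=\sum_jL_j$. The $j$th pair contributes at most $\|L_j^{1/2}L^+L_j^{1/2}\|_{\rm op}\,\Delta\le\operatorname{tr}(L^+L_j)\Delta$ to the defect of the sum. These traces add up to $\operatorname{rank}L\le|U|$.

*Minimizing both forms over one vertex does not increase the defect.* Let $\lambda'_j$ be the new relative eigenvalues. Extend any vector on the remaining vertices by its $H$-minimizing value, which depends linearly on the vector. Under this extension, the value of the first form is unchanged and the value of the second cannot decrease. The Courant–Fischer theorem gives $\lambda_j\le\lambda'_j$, which proves the rule.

Now pair the Hessian of each term of the objective with the Hessian of its quadratic upper bound. A data term has defect $0$. An edge term has defect at most $1$, because
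$$\nabla^2\phi(y)=\frac1{\phi(y)}\Big(I-\frac{yy^\top}{\phi(y)^2}\Big).$$

Eliminate vertices from the leaves upward. At a vertex on level $j$ of the subtree, add its data term, its edges to ancestors, and the pairs left by its children. All of these live on the $j$ vertices of its path to the root. By the two rules and induction, their sum has defect at most $j(j+1)\cdots h$.

At the root, the pair is $L=a(p)$ and $H=\nabla^2f(p)$. Its defect is at most $h!$. $\square$

### B.8 Proof of Lemma 4.4

**1.** For $q=(w,s)$, strong convexity of $f$ and optimality of $p^*$ give
$$\Phi_\tau(q)-\Phi^*\ge\tfrac12\|q-p^*\|^2+\tau\Big(\frac s{s^*}-1-\ln\frac s{s^*}\Big).\tag{5}$$
On $K$, this implies $1/7\le s/s^*\le7/2$. So any two heights in $K$ differ by a factor of less than $25$.

It also implies $\operatorname{diam}K\le2\sqrt{2\tau}$. By Lemma 4.3(2), $\tau=a(p^*)(s^*)^2\le49\kappa s_0^2$, which gives the stated bound.

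**2.** Let $q=(w,s)\in K$. Parts 1 and 2 of Lemma 4.3 give
$$\Phi^*\le\Phi_\tau(w,5s)\le\Phi^*+\tau+12a(q)s^2-\tau\ln5.$$
Thus $a(q)\ge\tau/(20s^2)\ge a_0$, where $a_0=\tau/(12500s_0^2)$.

By Lemma 4.3(3), the Laplacian of $\Phi_\tau$ along any $2D$-dimensional affine subspace is at least $Da_0$ on $K$. Suppose $K$ contains a ball of radius $R$ in such a subspace, with center $q_0$. Then $\Phi_\tau(q)-a_0\|q-q_0\|^2/4$ is subharmonic on the ball. So the average of $\Phi_\tau$ over the boundary is at least $\Phi^*+a_0R^2/4$. For $R=250s_0$ this exceeds $\Phi^*+\tau$, a contradiction. $\square$

### B.9 Proof of Lemma 4.5

Write $g_t=\nabla\psi(y_t)$ and $\Delta_t=y_{t+1}-y_t$. The update gives $\tilde g_t=\bar a(\beta y_t-\Delta_t)$.

**The iterates stay in $K$.** We use induction, starting from $\psi(0)\le\Phi^*+\tau/2$. Suppose $p(y_t)\in K$ and $\|y_t\|\le\rho$. The height $s$ of $p(y_t)$ is optimal, so $a(p(y_t))=\tau/s^2\le\bar a$. Lemma 4.3(1) then gives
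$$\psi(y)\le\psi(y_t)+\langle g_t,y-y_t\rangle+\tfrac{\bar a}2\|y-y_t\|^2\qquad(y\perp V).\tag{6}$$

Taking $y=y_t-g_t/\bar a$ shows that $\|g_t\|^2\le2\bar a\tau$, and hence $\|g_t\|/\bar a\le s_0$. Also $\eta/\bar a\le\beta\rho$. It follows that $\|y_{t+1}\|\le2\rho$ and $\|\Delta_t\|\le3\rho$.

Taking $y=y_{t+1}$ in (6) gives
$$\begin{aligned}\psi(y_{t+1})-\psi(y_t)&\le\bar a\beta\langle y_t,\Delta_t\rangle-\tfrac{\bar a}2\|\Delta_t\|^2+3\eta\rho\\&\le\tfrac{\bar a\beta}2\big(\|y_{t+1}\|^2-\|y_t\|^2\big)+3\eta\rho.\end{aligned}$$
Summing over the run so far,
$$\psi(y_{t+1})\le\psi(0)+2\alpha+3T\eta\rho\le\Phi^*+\tau.$$

**Convergence.** Let $y^*$ be the component of $w^*-w_0$ orthogonal to $V$. Then $\psi(y^*)=\Phi^*$, and Lemma 4.4 gives $\|y^*\|\le\sqrt\kappa\,\rho/50$. Define
$$Z_t=\|y^*\|^2-\|y_t-y^*\|^2.$$
Direct expansion gives
$$-\langle\Delta_t,y_{t+1}-y^*\rangle+\tfrac12\|\Delta_t\|^2=\tfrac12(Z_{t+1}-Z_t),$$
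$$\langle y_t,y_{t+1}-y^*\rangle\le\tfrac12\big(\|y_{t+1}\|^2-Z_t\big).$$

Suppose the run does not escape. Then $\|y_{t+1}\|\le\rho$ and $\|y_{t+1}-y^*\|\le\sqrt\kappa\,\rho$ at every step. By (6) and convexity,
$$\begin{aligned}\psi(y_{t+1})-\Phi^*&\le\langle g_t,y_{t+1}-y^*\rangle+\tfrac{\bar a}2\|\Delta_t\|^2\\&\le\tfrac{\bar a}2\big(Z_{t+1}-(1+\beta)Z_t\big)+\tfrac{\bar a\beta}2\rho^2+\eta\sqrt\kappa\,\rho.\end{aligned}$$
The last two terms sum to at most $\alpha$. If the left side always exceeded $2\alpha$, we would have
$$Z_{t+1}\ge(1+\beta)Z_t+2\beta\rho^2.$$
Since $Z_0=0$, this gives $Z_T\ge2\rho^2((1+\beta)^T-1)\ge2\kappa\rho^2$. That contradicts $Z_T\le\|y^*\|^2$. $\square$

### B.10 Proof of Lemma 4.6

Suppose $M$ runs escape. Let $q_j\in K$ be the exact point $p(y)$ at the $j$th escape. Let $V_j$ be the subspace just after that escape, with $V_0=\{0\}$. Then $q_j-p_0$ lies in $V_j\times\mathbb R$ and has distance more than $\rho$ from $V_{j-1}\times\mathbb R$.

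The matrix with columns $q_j-p_0$ therefore has singular values $\sigma_1\ge\dots\ge\sigma_M$ whose product is at least $\rho^M$. By Lemma 4.4(1),
$$\sigma_1\le\sqrt M\operatorname{diam}K\le\sqrt\kappa\,\rho/2.$$

The simplex $\{t\in\mathbb R^M:t\ge0,\ \sum_jt_j\le1\}$ contains a ball of radius $1/(2M)$. Its image under $t\mapsto p_0+\sum_jt_j(q_j-p_0)$ lies in the convex set $K$. Since $M>2D$, the set $K$ contains a $2D$-dimensional ball of radius $\sigma_{2D}/(2M)$. Lemma 4.4(2) gives $\sigma_{2D}\le\rho/2$. Hence
$$\rho^M\le\prod_j\sigma_j\le\kappa^D(\rho/2)^M<\rho^M,$$
a contradiction. $\square$

### B.11 Proof of Theorem 4.2

We prove the bounds for every smoothed subproblem, by induction on its number of levels. In the induction, $\ell$ also bounds the bit lengths of the fixed positions and of the requested accuracy. The dimension never exceeds $k+h$.

**First stage.** Let $U\ge1$ bound the norms of the data and the fixed positions. Projecting the old coordinates of all variables onto the ball of radius $U$ increases no term. Thus $\|w^*\|\le U$ for every $\tau$.

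Take $\tau=2\kappa U^2$. Since $\nabla_wf(p^*)=0$, Lemma 4.3 gives $\Phi_\tau(0,s^*)\le\Phi^*+\tau/4$ and $s^*\in[\sqrt{\tau/\kappa},\sqrt\tau]$. Minimizing $\Phi_\tau(0,\cdot)$ on this interval to error $\tau/4$ gives a valid starting point.

**Next stage.** By Lemmas 4.5 and 4.6, a stage returns $p=(w,s)$ with $\Phi_\tau(p)\le\Phi^*+0.003\tau$. By (5), $s\le1.1s^*$. Since $\Phi_{\tau/2}=\Phi_\tau+\frac\tau2\ln s$, another application of (5) gives
$$\Phi_{\tau/2}(p)-\min\Phi_{\tau/2}\le\tau\Big(0.003+\tfrac12\ln1.1-\min_{r>0}\big(r-1-\tfrac12\ln r\big)\Big)<\frac\tau4.$$
So $p$ is a valid starting point for the stage with parameter $\tau/2$.

**Last stage.** The minimizer of $f$ has the form $p^\circ=(w^\circ,0)$, where $w^\circ$ is the optimal root position in the original subproblem. Since $\nabla f(p^*)=(0,\tau/s^*)$, strong convexity gives
$$\|p^*-p^\circ\|^2\le\langle\nabla f(p^*),p^*-p^\circ\rangle=\tau.$$
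Together with (5), this gives $\|w-w^\circ\|\le3\sqrt\tau$. The optimal positions of the descendants are $\kappa$-Lipschitz in the root position. Thus $O(\ell)$ stages, followed by one recursive batch with the root fixed at $w$, reach the requested accuracy.

**Cost and precision.** One batch of recursive calls evaluates $f$ and $\nabla f$ to any prescribed $\operatorname{poly}(\ell)$ bits. At a leaf, $f$ is explicit.

Every point $p(y_t)$ lies in $K$. Lemma 4.4 therefore supplies a box containing it, in the at most $M$ coordinates given by the height and an orthogonal basis of $V$. The ellipsoid method minimizes $\Phi_\tau$ on this box with $\operatorname{poly}(\ell)$ evaluations. For this purpose we extend the barrier linearly outside the box. Strong convexity converts an error in value to an error in position, and smoothness converts that to an error in the gradient. This implements steps 3 and 4 of Algorithm 1.

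After each update, round $y_{t+1}$ to $\operatorname{poly}(\ell)$ bits and project it exactly onto $V^\perp$. The rounding error can be absorbed into $\eta$. The space $V$ is spanned by fewer than $M$ of the rounded vectors, so by Cramer's rule the projections also have $\operatorname{poly}(\ell)$ bits.

For fixed $h$, each subproblem therefore makes $\operatorname{poly}(\ell)$ successive batches of recursive calls, each with $\operatorname{poly}(\ell)$-bit numbers. The calls in a batch concern disjoint subtrees and run in parallel. Each vertex has fewer than $h$ edges to ancestors. On a subtree with $d'$ vertices, the remaining operations thus have work $d'k\operatorname{poly}(\ell)$ and depth $\operatorname{poly}(\ell)$. Induction over the $h$ levels completes the proof. $\square$

### B.12 Proof of Theorem 1.1

**1.** If $\mathcal G$ omits a planar graph, it has bounded treewidth, and Proposition 4.1 applies. Otherwise it contains all grids, and Theorem 3.1 applies. For $k>2$, pad the data with zeros.

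**2.** If $\mathcal G$ contains every path, Theorem 3.2 applies. Otherwise there is an $h$ such that no graph in $\mathcal G$ contains a path with more than $h$ vertices.

In this case, choose and delete a root in each connected component. In each remaining component, choose a neighbour of the vertex just deleted as its child, delete it, and repeat. This builds an elimination forest whose root-to-leaf paths are paths of the graph. It has at most $h$ levels, and it is computed in $h$ rounds of parallel connected components. Theorem 4.2 applies. $\square$

### B.13 Proof of Theorem 1.2

The dual unit ball is a parallelotope exactly when $N(y)=\|Ty\|_1$ for an invertible $T$. Theorem 3.3 covers every other norm.

If $N$ has this form, substitute $v_i=Tu_i$. The penalty becomes a sum of $k$ scalar weight-sharing penalties, and the quadratic term has constant condition number. Proximal gradient descent then contracts the distance to the minimizer by a constant factor per step. So $O(\log(2+\|x\|/\varepsilon))$ steps suffice, even when the iterates are rounded to inverse-polynomial precision. Each step consists of $k$ parallel calls to the scalar algorithm of Shakerinava et al. (2024). $\square$
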